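\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\Br}{\operatorname{Br}}
\newcommand{\Lay}{\operatorname{L}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Layers and realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The clusters of a finite metric space at density $k$, each with the scale at
which it first appears, form the layer poset of the HDBSCAN hierarchy. We give
a combinatorial criterion for a family of sets with prescribed scales to arise
in this way from some metric. Deciding the criterion takes polynomial time for
$k \leq 2$, and is NP-complete for every fixed $k \geq 3$. If the scales are
left free, the families that occur are characterized by inequalities of
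Gale--Ryser type, and so are those that occur for metrics with distinct
distances. For $k \geq 2$ and $n \geq 2k+2$, the largest number of layer points
of a metric space with $n$ points is $n-1+\lfloor (k-1)n/(2k-1) \rfloor$.
\end{abstract}

\section*{Introduction}

Fix an integer $k \geq 1$, and let $(X,d)$ be a metric space with $n>k$ points.
The {\it core distance} $c_{d}(x)$ is the least $s$ such that $d(x,y) \leq s$
for at least $k$ points $y \neq x$. The degree Rips complex $L_{s,k}(X)$ is the
Vietoris-Rips complex at scale $s$ on the points $x$ with $c_{d}(x) \leq s$.

The vertex sets of the path components of $L_{s,k}(X)$ are the {\it clusters}
at scale $s$. The pairs $(s,A)$, where $A$ is a cluster at scale $s$, make up
the hierarchy $\Gamma_{k}(X)$ of the HDBSCAN algorithm \cite{CMS}, before any
pruning. The minimum points parameter of that algorithm is $k+1$.

In the terminology of Jardine \cite{layers}, $(s,A)$ is a {\it layer point} if
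$s$ is the first scale at which the set $A$ is a cluster. It is a
{\it branch point} \cite{br-pts} if, in addition, the number of clusters inside
$A$ at scales just below $s$ is different from one. These points form posets
$\Br_{k}(X) \subseteq \Lay_{k}(X)$.

The layer poset $\Lay_{k}(X)$ therefore amounts to two pieces of data. The
first is a {\it nested family} $\F$ on $X$, meaning a family of non-empty
subsets which includes $X$, and in which any two members are disjoint or
comparable. The second is a function $t: \F \to (0,\infty)$ such that
$t(A)<t(B)$ whenever $A \subsetneq B$. Call any such pair $(\F,t)$ a
{\it layer system}. A metric on the set $X$ {\it realizes} the system if its
layer points are exactly the pairs $(t(A),A)$ with $A \in \F$.
\medskip

Which layer systems are realizable? In other words, what are the possible
HDBSCAN hierarchies on a given set?

For single linkage, which is the case $k=0$, every dendrogram is realized by
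its own ultrametric \cite{Johnson}, \cite{CM}. Branch posets are also
unconstrained, at every density (Remark \ref{rem branch}). Layer posets are
constrained, because they record how many points each cluster has. When $k=2$,
for example, the chain $\{1\} \subset \{1,2\} \subset \{1,2,3\}$ is not the
family of clusters of any three point space. The chain
\begin{equation}\label{eq chain}
  \{1\} \subset \{1,2\} \subset \{1,2,3\} \subset \{1,2,3,4\},
\end{equation}
with parameters $t_{1}<t_{2}<t_{3}<t_{4}$, is realizable if and only if
$t_{3} \leq 2t_{1}$ and $t_{4} \leq t_{1}+t_{2}$ (Remark \ref{rem chain}).

The work of Jardine \cite{layers} and Adamyk \cite{Adamyk} on layer posets
concerns their stability. Layer systems are essentially the treegrams of Smith,
Chowdhury and M\'emoli \cite{SCM}, which correspond to ultrametrics that need
not vanish on the diagonal. It is known that HDBSCAN produces an ultrametric of
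this kind \cite{Beer}, \cite{Draganov}. To my knowledge, the problem of which
ones it produces has not been treated.
\medskip

The first section gives the criterion. A point which first appears in a cluster
of size at most $k$ must borrow some of its $k$ neighbours from points that
appear later. Each lender has at most $k-1$ neighbours before it appears
itself, and the triangle inequality may force neighbours on it besides the
borrowers. A directed graph which records a consistent pattern of borrowing is
called a {\it support}. Theorem \ref{th realization} says that a layer system
is realizable if and only if it has a support. The main point is that the
triangle inequality only has to be enforced along directed paths.

The second section compares this criterion with counting conditions $H(\rho)$,
which are modelled on the theorem of Gale and Ryser \cite{Gale}, \cite{Ryser}.
The condition $H(\rho)$ says that there are enough lenders if each must appear
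within a factor $\rho$ of the borrower's scale. Theorem \ref{th Hall} gives
implications
\begin{equation*}
  H\big(\tfrac{1+\sqrt{5}}{2}\big) \ \Longrightarrow\ \text{realizable}
  \ \Longrightarrow\ H(2),
\end{equation*}
and both constants are best possible for $k=2$. The condition $H(\infty)$
involves only $\F$, and it characterizes the nested families that are families
of clusters (Corollary \ref{cor families}).

The metrics constructed for these results have many equal distances. Theorem
\ref{th generic} of Section 3 characterizes the families that occur for metrics
with no such ties. These are also the families that have positive probability
for $n$ independent Gaussian points in dimension at least $n-1$. Corollary
\ref{cor count} then gives the largest possible numbers of layer points and
branch points, for $k \geq 2$ and $n \geq 2k+2$.
\medskip

The last section shows that prescribing the parameters makes the problem hard.
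By Theorem \ref{th complexity}, realizability can be decided in polynomial time
if $k \leq 2$, or if the largest parameter is at most twice the smallest. For
every fixed $k \geq 3$ and $\epsilon>0$ it is NP-complete, even when that ratio
is at most $2+\epsilon$. The closest results of this type that I know concern
unweighted graphs with prescribed numbers of vertices at given distances from
each vertex \cite{EM}, \cite{Boldi}. The degrees in those problems are part of
the input, while here a single fixed density suffices.

The results with prescribed parameters are about arbitrary metrics, with ties
allowed. Euclidean realizations are obtained only when the parameters are free,
and their dimension grows with $n$.

\section{Supports}

Throughout, $k \geq 1$ and $(\F,t)$ is a layer system on a set $X$ with $n>k$
elements.

Write $\lambda(x)$ for the smallest member of $\F$ that contains $x$, and put
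$c(x) = t(\lambda(x))$. Let $u(x,y)$ be the parameter of the smallest member
that contains both $x$ and $y$. Then
\begin{equation*}
  c(x) \leq u(x,y) \leq \max\{u(x,z),u(z,y)\}
\end{equation*}
for all $x,y,z$, and $u(x,y) = c(y)$ if $x \in \lambda(y)$.

Write $x \prec y$ if $\lambda(x) \subsetneq \lambda(y)$. In that case
$c(x)<c(y)$ and $y \notin \lambda(x)$. The {\it deficiency} of $x$ is
\begin{equation*}
  \delta(x) = \max\{0,\ k+1-\vert \lambda(x) \vert\}.
\end{equation*}

We shall use the following description of core distance: $c_{d}(y)=s$ if and
only if at least $k$ points $x \neq y$ have $d(x,y) \leq s$, and at most $k-1$
of them have $d(x,y)<s$.

\begin{lemma}\label{lem test}
A metric $d$ realizes $(\F,t)$ if and only if the following hold:
\begin{itemize}
\item[1)] $c_{d} = c$,
\item[2)] $u(x,y) \leq \max\{d(x,y),c(x),c(y)\}$ for all $x,y$, and
\item[3)] each $A \in \F$ lies in a single cluster at scale $t(A)$.
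\end{itemize}
\end{lemma}

\begin{proof}
The metric realizes the system exactly when, for each $s$, the clusters at
scale $s$ are the maximal sets among the $A \in \F$ with $t(A) \leq s$.
Condition 1) says that the union of these maximal sets is the vertex set of
$L_{s,k}(X)$. Given this, 2) says that no edge joins two of them, and 3) says
that each lies in one path component.
\end{proof}

Let $G$ be a directed graph on $X$, without multiple arrows, in which
$x \prec y$ for each arrow $x \to y$. The {\it shadow} $S(y)$ is the set of
points $x$ for which there is a directed path
\begin{equation*}
  x = x_{0} \to x_{1} \to \dots \to x_{p} = y
  \quad \text{with} \quad p \geq 1, \quad c(x_{0}) + \dots + c(x_{p-1}) < c(y).
\end{equation*}
The tail of every arrow into $y$ belongs to $S(y)$. Say that $G$ is a
{\it support} for $(\F,t)$ if
\begin{itemize}
\item[S1)] $c(y) \leq 2c(x)$ for each arrow $x \to y$,
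\item[S2)] exactly $\delta(x)$ arrows leave each point $x$, and
\item[S3)] $\vert S(y) \vert \leq k-1$ for each point $y$.
\end{itemize}

\begin{lemma}\label{lem necessary}
Suppose that $d$ realizes $(\F,t)$. Then there is a support such that
$d(x,y) \leq c(x)$ for each arrow $x \to y$.
\end{lemma}

\begin{proof}
The closed ball of radius $c(x)$ about $x$ has at least $k+1$ points, and so at
least $\delta(x)$ of them are outside $\lambda(x)$. Draw arrows from $x$ to
$\delta(x)$ such points.

Let $x \to y$ be one of these arrows. The cluster of $x$ at scale $c(x)$ is
$\lambda(x)$, and it would contain $y$ if $y$ were a vertex at that scale. Thus
$c(y)>c(x)$. The two points are adjacent vertices at scale $c(y)$, so that
$x \in \lambda(y)$, and hence $x \prec y$. The ball of radius $2c(x)$ about $y$
contains the ball of radius $c(x)$ about $x$, which gives S1).

If $x \in S(y)$ then $d(x,y)<c(y)$ by the triangle inequality. At most $k-1$
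points $x \neq y$ have this property.
\end{proof}

Suppose now that a support is given. Define a symmetric weight on pairs of
distinct points by
\begin{equation*}
  w(x,y) =
  \begin{cases}
    c(x) & \text{if $x \to y$,}\\
    c(y) & \text{if $y \to x$,}\\
    u(x,y) & \text{otherwise.}
  \end{cases}
\end{equation*}
Inspection of the three cases, using S1), shows that
\begin{equation}\label{eq weights}
  c(y)/2 \leq w(x,y) \leq u(x,y),
\end{equation}
and that $w(x,y)<c(y)$ only if $x \to y$.

\begin{lemma}\label{lem paths}
Suppose that $x_{0}, \dots ,x_{p}$ are distinct points, with $p \geq 1$, and
let $\omega = \sum_{i} w(x_{i-1},x_{i})$ be the weight of this path. Then
\begin{itemize}
\item[1)] $u(x_{0},x_{p}) \leq \max\{\omega,c(x_{0}),c(x_{p})\}$, and
\item[2)] if $\omega<c(x_{p})$, there are arrows
  $x_{0} \to x_{1} \to \dots \to x_{p}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s$ be the maximum in statement 1). An interior point $x_{i}$ lies on two
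steps of the path, each of weight at least $c(x_{i})/2$ by (\ref{eq weights}).
It follows that $c(x_{i}) \leq s$ for all $i$. On a step which is an arrow in
either direction, $u$ is the value of $c$ at the head of the arrow. On any
other step, $u = w \leq \omega$. Thus $u \leq s$ on every step, and so
$u(x_{0},x_{p}) \leq s$.

In statement 2), the last step has weight less than $c(x_{p})$. It is therefore
an arrow $x_{p-1} \to x_{p}$, of weight $c(x_{p-1})$. The rest of the path has
weight
\begin{equation*}
  \omega - c(x_{p-1}) < c(x_{p}) - c(x_{p-1}) \leq c(x_{p-1})
\end{equation*}
by S1), and we finish by induction on $p$.
\end{proof}

\begin{theorem}\label{th realization}
A layer system is realizable at density $k$ if and only if it has a support.
\end{theorem}

\begin{proof}
One direction is Lemma \ref{lem necessary}. Given a support, let $d(x,y)$ be
the least weight of a path from $x$ to $y$. This is a metric, since the weights
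are positive. We verify the conditions of Lemma \ref{lem test}.

A point $x \neq y$ with $d(x,y)<c(y)$ belongs to $S(y)$, by the second
statement of Lemma \ref{lem paths}. There are at most $k-1$ such points. On the
other hand, $d(x,y) \leq c(y)$ if $x \in \lambda(y)$ or if $y \to x$. These two
cases are disjoint, and they account for
$\vert \lambda(y) \vert - 1 + \delta(y) \geq k$ points other than $y$. It
follows that $c_{d}(y) = c(y)$.

Condition 2) is the first statement of Lemma \ref{lem paths}. If $x$ and $y$
are distinct points of $A \in \F$, then both are vertices at scale $t(A)$, and
$d(x,y) \leq u(x,y) \leq t(A)$. This gives condition 3).
\end{proof}

\begin{remark}\label{rem branch}
If all members of $\F$ have more than $k$ points, then the graph with no arrows
is a support. Take any finite rooted tree in which every internal vertex has at
least two children, with positive parameters that increase strictly towards the
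root, and place $k+1$ points at each leaf. The resulting layer system is
realizable, and the given tree is its branch poset.
\end{remark}

\begin{remark}\label{rem chain}
Let $k=2$, so that each point receives at most one arrow of a support. In the
chain (\ref{eq chain}), two arrows leave the point $1$ and one leaves the point
$2$. Their heads must be $2$, $3$ and $4$. In particular, there is no support
if the point $4$ is removed.

The graph with arrows $1 \to 2$, $1 \to 3$, $2 \to 4$ is a support if and only
if $t_{3} \leq 2t_{1}$ and $t_{4} \leq t_{1}+t_{2}$, where the second
inequality keeps $1$ out of $S(4)$. The only other candidate contains
$1 \to 4$. It requires $t_{4} \leq 2t_{1}$, which implies both inequalities.
\end{remark}

\section{Cardinality}

For $1<\rho \leq \infty$, write $x \prec_{\rho} y$ if $x \prec y$ and
$c(y) \leq \rho\, c(x)$. Say that $(\F,t)$ satisfies $H(\rho)$ if
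\begin{equation}\label{eq Hall}
  \sum_{x \in B} \delta(x) \leq
  \sum_{y \in X} \min\big\{k-1,\ \vert \{x \in B : x \prec_{\rho} y\} \vert \big\}
\end{equation}
for all $B \subseteq X$. The condition $H(\infty)$ does not depend on $t$.

We need the max-flow min-cut theorem \cite[Ch.~10]{Schrijver}. In a network
whose capacities are non-negative integers or $\infty$, and which has a cut of
finite capacity, the largest value of a flow is the smallest capacity of a cut.
An integral flow of that value exists and can be found in polynomial time. The
next lemma is the usual flow argument for the Gale--Ryser theorem.

\begin{lemma}\label{lem flow}
The condition $H(\rho)$ holds if and only if there is a directed graph on $X$,
without multiple arrows, such that $x \prec_{\rho} y$ for each arrow $x \to y$,
exactly $\delta(x)$ arrows leave each $x$, and at most $k-1$ arrows enter
each $y$.
\end{lemma}

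\begin{proof}
Take two copies of $X$. Join a source to each $x$ in the first copy with
capacity $\delta(x)$, and join each $y$ in the second copy to a sink with
capacity $k-1$. Join $x$ to $y$ with capacity $1$ if $x \prec_{\rho} y$. The
graphs in the statement are the integral flows of value $\sum_{x} \delta(x)$.
Among the cuts whose source side meets the first copy in $B$, the smallest
capacity is $\sum_{x \notin B} \delta(x)$ plus the right side of
(\ref{eq Hall}).
\end{proof}

\begin{theorem}\label{th Hall}
Suppose that $(\F,t)$ is a layer system, and let $\varphi = (1+\sqrt{5})/2$.
\begin{itemize}
\item[1)] If the system is realizable, then it satisfies $H(2)$.
\item[2)] If the system satisfies $H(\varphi)$, then it is realizable.
\item[3)] If $\max t \leq 2 \min t$, then the system is realizable if and only
  if it satisfies $H(\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
A support is a graph as in Lemma \ref{lem flow} with $\rho=2$. This proves 1),
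and also the necessity of the condition in 3).

Conversely, a graph as in Lemma \ref{lem flow} with $\rho \leq 2$ satisfies S1)
and S2). It also satisfies S3) if
\begin{equation}\label{eq two steps}
  c(x) + c(x') \geq c(y) \quad \text{whenever} \quad x \to x' \to y,
\end{equation}
for then $S(y)$ consists of the tails of the arrows into $y$. If
$\rho = \varphi$, then (\ref{eq two steps}) follows from
$\varphi^{-2} + \varphi^{-1} = 1$. If $\max t \leq 2\min t$, then $H(\infty)$
is the same as $H(2)$, and (\ref{eq two steps}) holds for any three points.
In both cases, Theorem \ref{th realization} applies.
\end{proof}

\begin{remark}
The chain (\ref{eq chain}) shows that neither $2$ nor $\varphi$ can be improved
when $k=2$. With parameters $(1,\frac{3}{2},2,\frac{5}{2})$ it is realizable,
while (\ref{eq Hall}) fails for $B=\{1\}$ and every $\rho<2$. If
$\varphi<a<a' \leq \rho$, then with parameters $(1,a,a',aa')$ the arrows
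$1 \to 2$, $1 \to 3$, $2 \to 4$ show that $H(\rho)$ holds. This system is not
realizable, because $aa'>a^{2}>1+a$.
\end{remark}

The family of clusters of a metric $d$ depends only on the order relations
among the distances. It is therefore unchanged if $d(x,y)$ is replaced by
$1+\epsilon d(x,y)$ for all $x \neq y$, where $\epsilon>0$. For small
$\epsilon$ this new metric embeds isometrically in $\mathbb{R}^{n-1}$, since
its Gram matrix at a base point is close to that of a regular simplex, and is
thus positive definite.

\begin{corollary}\label{cor families}
A nested family $\F$ on $X$ is the family of all clusters at density $k$ for
some metric on $X$ if and only if it satisfies $H(\infty)$. The metric can then
be induced by an embedding of $X$ in $\mathbb{R}^{n-1}$.
\end{corollary}

\begin{proof}
The condition $H(2)$ implies $H(\infty)$. For the converse, give $\F$ the
parameters $t(A) = n+\vert A \vert$, and apply statement 3) of Theorem
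\ref{th Hall}.
\end{proof}

\section{General position}

Say that a metric on $X$ is {\it generic} if its $\binom{n}{2}$ distances are
distinct. The family of clusters of a generic metric is unchanged by all
sufficiently small perturbations.

Independent standard Gaussian points in $\mathbb{R}^{D}$ have a generic metric
almost surely. If $D \geq n-1$, the embedding used for Corollary
\ref{cor families} shows that every strict ordering of the distances occurs on
a non-empty open set of configurations. The families of clusters of generic
metrics are then exactly the families that have positive probability.
\medskip

The {\it children} of $A \in \F$ are the maximal members of $\F$ that are
properly contained in $A$. Write $m(A)$ for their number and $A^{-}$ for their
union. For $B \subseteq X$, let $m(A,B)$ be the number of children of $A$ that
are disjoint from $B$.

The {\it new points} of $A$ are the points of $A - A^{-}$, and $e(A)$ denotes
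their number. If $y$ is a new point of $A$, then $\lambda(y)=A$, and
$x \prec y$ if and only if $x \in A^{-}$. Put $b(A)=k$ if $e(A)=1$, and
$b(A)=2k-2$ if $e(A)=2$.

\begin{theorem}\label{th generic}
A nested family $\F$ on $X$ is the family of all clusters at density $k$ for a
generic metric if and only if the following hold:
\begin{itemize}
\item[1)] for each $A \in \F$, either $e(A)=0$ and $m(A)=2$, or
  $e(A) \in \{1,2\}$ and $m(A) \leq b(A)$;
\item[2)] for each $B \subseteq X$,
\begin{equation*}
  \sum_{x \in B} \delta(x) \leq \sum_{e(A)>0}
  \min\big\{ e(A)(k-1),\ e(A)\vert B \cap A^{-} \vert,\ b(A)-m(A,B) \big\}.
\end{equation*}
\end{itemize}
These conditions can be checked in polynomial time.
\end{theorem}

\begin{proof}
Suppose that a generic metric $d$ realizes $(\F,t)$, and let $A \in \F$. At
most one pair of points has distance $t(A)$. Every new point of $A$ belongs to
this pair, so that $e(A) \leq 2$. The children of $A$ are distinct clusters at
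scales just below $t(A)$, so no other edge of $L_{t(A),k}(X)$ joins two of
them. If $e(A)=0$, it follows from the connectivity of $A$ that $m(A)=2$.

If $e(A)>0$, then no edge of $L_{t(A),k}(X)$ joins two children, and so each
child is joined to a new point. Each new point has exactly $k$ other points
within distance $t(A)$, and one of these is the other new point if $e(A)=2$.
Thus at most $b(A)$ edges join the new points to $A^{-}$, and they reach all of
the children. This proves 1). It also shows that at most $b(A)-m(A,B)$ of these
edges end in $B \cap A^{-}$.

Take a support as in Lemma \ref{lem necessary}. Its arrows into the new points
of $A$ are among the edges just counted. The number of these arrows that start
in $B$ is therefore bounded by each of the three terms in the minimum, and
summing over $A$ gives 2).
\medskip

Suppose conversely that 1) and 2) hold. Form a network with a source, a sink,
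and an arc of capacity $\delta(x)$ from the source to each $x \in X$. For each
$A$ with $e(A)>0$, add nodes $A'$ and $A''$, a node $v_{C}$ for each child $C$
of $A$, and arcs as follows:
\begin{center}
\begin{tabular}{ll}
  arc & capacity \\ \hline
  $x$ to $v_{C}$, for $x \in C$ & $e(A)$ \\
  $v_{C}$ to $A''$ & $1$ \\
  $v_{C}$ to $A'$ & $\infty$ \\
  $A'$ to $A''$ & $b(A)-m(A)$ \\
  $A''$ to the sink & $e(A)(k-1)$
\end{tabular}
\end{center}
Consider a cut of finite capacity whose source side meets $X$ in $B$. If $A''$
is on the source side, then the arcs for $A$ contribute at least $e(A)(k-1)$.
If $A'$ is on the source side and $A''$ is not, they contribute $b(A)-m(A)$,
together with at least $1$ for each child that meets $B$. This is at least
$b(A)-m(A,B)$ in all. If neither node is on the source side, then no $v_{C}$
is, and the contribution is $e(A)\vert B \cap A^{-} \vert$. By 2), every cut
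has capacity at least $\sum_{x} \delta(x)$, so there is an integral flow which
saturates the arcs from the source.

We use this flow to define a set $I(y) \subseteq A^{-}$ for each new point $y$
of $A$. If $e(A)=1$, then $I(y)$ consists of the points that send flow to the
nodes $v_{C}$ for $A$. If $e(A)=2$, put the points that send two units into
both sets, and divide the points that send one unit as evenly as possible
between the two. The capacities give
\begin{equation}\label{eq room}
  \vert I(y) \vert \leq k-1, \qquad
  \sum_{y} \vert I(y) \vert + m\Big(A,\bigcup_{y} I(y)\Big) \leq b(A),
\end{equation}
where $y$ runs over the new points of $A$. Each $x \in X$ belongs to exactly
$\delta(x)$ of the sets $I(y)$, $y \in X$.

Put $\kappa = k+1-e(A)$, so that $b(A) = e(A)\kappa$ and
$\delta(y) = \max\{0,\kappa - \vert A^{-} \vert\}$ for the new points $y$
of $A$. Enlarge the sets $I(y)$ to sets $J(y) \subseteq A^{-}$ of size
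$\kappa-\delta(y)$, in such a way that every child of $A$ meets one of them. If
$\vert A^{-} \vert \leq \kappa$, take $J(y)=A^{-}$. Otherwise there are $b(A)$
places in all, and (\ref{eq room}) leaves room for a point of each child that
has been missed.

Let $M(y)$ consist of the points of $J(y)-I(y)$, the $\delta(y)$ points $z$
with $y \in I(z)$, and the other new point of $A$ if there is one. Then $M(y)$
and $I(y)$ are disjoint, and their union has $k$ points. In particular $M(y)$
is non-empty. Choose $y^{\ast} \in M(y)$, taking the other new point if there
is one. The relations $z \in M(y)$ and $y \in M(z)$ hold together only when $y$
and $z$ are the two new points of one member of $\F$.

Choose an injective, strictly increasing function $t: \F \to (1,\frac{3}{2})$,
and assign distances by the following rules.
\begin{itemize}
\item[a)] Put $d(y,y^{\ast}) = c(y)$. For the other $z \in M(y)$, take $d(y,z)$
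  less than $c(y)$, but greater than $1$ and greater than all values of $t$
  that are below $c(y)$.
\item[b)] If $e(A)=0$, choose one point in each of the two children of $A$, and
  give this pair the distance $t(A)$.
\item[c)] Give all remaining pairs distances in $(\frac{3}{2},2)$.
\end{itemize}
The rules do not conflict, since $\lambda(y)$ and $\lambda(z)$ are comparable
for the pairs in a) and disjoint for the pairs in b). Each value of $t$ is used
for one pair, and the other distances can be chosen to be distinct. All
distances lie in $(1,2)$, so $d$ is a generic metric.

The $k$ points of $M(y) \cup I(y)$ are within distance $c(y)$ of $y$, with
equality for $y^{\ast}$. Any other point $z \neq y$ has $d(y,z)>c(y)$: either
$y \in J(z)-I(z)$, in which case $c(z)>c(y)$ and a) applies, or the pair falls
under b) or c). Thus $c_{d}=c$.

We have $u(y,z) = \max\{c(y),c(z)\}$ for the pairs in a), and
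$u(y,z) \leq d(y,z)$ for the others. Finally, each $A \in \F$ is connected at
scale $t(A)$, by induction: its children are joined by the pair in b) if
$e(A)=0$, and through its new points and the sets $J(y)$ otherwise. Lemma
\ref{lem test} shows that $d$ realizes $(\F,t)$.

The argument shows that, given 1), condition 2) is equivalent to the existence
of a saturating flow. This proves the last statement.
\end{proof}

\begin{corollary}\label{cor count}
Suppose that $k \geq 2$, that $X$ is a metric space with $n>k$ points, and that
$\ell = \lfloor (k-1)n/(2k-1) \rfloor$. Then
\begin{equation*}
  \vert \Br_{k}(X) \vert \leq 2\ell-1 \quad \text{and} \quad
  \vert \Lay_{k}(X) \vert \leq n+\ell-1.
\end{equation*}
If $n \geq 2k+2$, there is a subset of $\mathbb{R}^{n-1}$ with $n$ points and
distinct distances which attains both bounds.
\end{corollary}

\begin{proof}
Let the minimal clusters have sizes $a_{1}, \dots ,a_{p}$, and let $B$ be their
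union. There is no relation $x \prec y$ with $y \in B$, so $H(\infty)$ gives
\begin{equation*}
  \sum_{i} a_{i}\big(\max\{0,k+1-a_{i}\} + k-1\big) \leq (k-1)n.
\end{equation*}
The summand is $a_{i}(2k-a_{i}) \geq 2k-1$ if $a_{i} \leq k$, and is at least
$k^{2}-1 \geq 2k-1$ otherwise. Hence $p \leq \ell$.

A rooted tree with $p$ leaves has at most $p-1$ vertices with two or more
children, and the bound for branch points follows. At most $n$ clusters have a
new point, and all other clusters have two or more children. This gives the
bound for layer points.

If $n \geq 2k+2$ then $\ell \geq k$. Start with $\ell$ singletons, merge two
sets at a time until one set remains, and then add the other $n-\ell$ points
one by one. This family has $n+\ell-1$ members, of which $2\ell-1$ have no
children or two children. It satisfies condition 1) of Theorem
\ref{th generic}. The first $\ell$ points have deficiency $k$ and the others
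have deficiency $0$, so condition 2) follows from the inequalities
\begin{equation*}
  kj \leq (n-\ell)\min\{k-1,j\}, \qquad 0 \leq j \leq \ell.
\end{equation*}
These hold because $k\ell \leq (k-1)(n-\ell)$, and consequently
$n-\ell>\ell \geq k$.
\end{proof}

\section{Complexity}

In this section a layer system is presented by a list of its members and their
parameters, which are rational. Shadows can be computed by a shortest path
algorithm, so Theorem \ref{th realization} implies that the realization problem
is in NP.

\begin{lemma}\label{lem small}
Realizability can be decided in polynomial time if $k \leq 2$.
\end{lemma}

\begin{proof}
If $k=1$ then a support has no arrows, and so a system is realizable if and
only if no member of $\F$ is a singleton.

Let $k=2$, so that each point receives at most one arrow. Call $(x,x')$ a
{\it couple} if $x \neq x'$, $\lambda(x) = \{x\}$ and
$\lambda(x') = \{x,x'\}$. Distinct couples are disjoint. If $x \to x' \to y$ in
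a support, then $(x,x')$ is a couple and no arrow leaves $y$.

Suppose that a support omits the arrow $x \to x'$ for a couple $(x,x')$. Choose
an arrow $x \to y$. Then $x' \prec y$, and so $c(x')<c(y) \leq 2c(x)$. Delete
$x \to y$ and the arrow that leaves $x'$, and insert $x \to x'$ and $x' \to y$.
Conditions S1) and S2) still hold. Only the shadows of $x'$ and $y$ can gain
elements, and they are now $\{x\}$ and $\{x'\}$, because
$c(x)+c(x')>2c(x) \geq c(y)$. The new graph is therefore a support.

It is thus enough to look for supports that contain $x \to x'$ for every
couple. We first check that these arrows satisfy S1). The remaining arrows must
make up the numbers in S2), and all arrows must have distinct heads. Each must
respect $\prec$ and S1), and an arrow $x' \to y$ from the second member of a
couple must satisfy $c(y) \leq c(x)+c(x')$. These conditions are necessary and
sufficient, and they form a bipartite matching problem.
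\end{proof}

The exchange in this proof fails for $k \geq 3$, because several arrows leave
$x'$. Using the arrow $x \to x'$ spares one lender for $x$, but it puts $x$
into the shadow of every lender of $x'$ that appears after the scale
$c(x)+c(x')$. We turn this into a choice between two lists of deadlines.
Choices between deadlines are a known source of hardness in scheduling; see
\cite{EdW}.
\medskip

An instance of {\it Numerical Matching with Target Sums} consists of positive
integers $\alpha_{i},\beta_{i},\gamma_{i}$ for $1 \leq i \leq r$. A solution is
a permutation $\pi$ such that the numbers $\alpha_{i}+\beta_{\pi(i)}$ form the
multiset $\{\gamma_{1}, \dots ,\gamma_{r}\}$. It is NP-complete to decide
whether a solution exists \cite[Problem SP17]{GJ}. We can assume that
$\sum \alpha_{i} + \sum \beta_{i} = \sum \gamma_{i}$, and that the multiset of
the $\gamma_{i}$ is contained in the multiset of the $r^{2}$ sums
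$\alpha_{i}+\beta_{j}$, since otherwise there is no solution.

Let $K$ be the largest of the $\alpha_{i}$ and $\beta_{j}$, choose an integer
$N>3K$, and put
\begin{equation*}
  p_{i} = N+\alpha_{i}, \qquad q_{j} = N+2K+\beta_{j}, \qquad
  g_{l} = 2N+2K+\gamma_{l}.
\end{equation*}
For all choices of indices we have $N<p_{i}<q_{j}<2N$ and
\begin{equation}\label{eq ranges}
  2N+2 \leq 2p_{i} < p_{i'}+q_{j'} < 2q_{j} \leq 2N+6K < 4N.
\end{equation}
Call the numbers $2p_{i}$ {\it early}, the numbers $p_{i}+q_{j}$ {\it middle},
and the numbers $2q_{j}$ {\it late}.

Define a multiset $T$ as follows. Take $2r+1$ copies of $2p_{i}$ for each $i$,
two copies of $p_{i}+q_{j}$ for each pair $(i,j)$, and two copies of $2q_{j}$
for each $j$. Then remove two copies of $g_{l}$ for each $l$.

For a set of pairs $P \subseteq \{1, \dots ,r\}^{2}$, let $D(P)$ be the
multiset to which the pair $(i,j)$ contributes
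\begin{equation}\label{eq deadlines}
  \begin{aligned}
    &2p_{i},\ 2p_{i},\ 2p_{i},\ 2q_{j},\ 2q_{j} && \text{if $(i,j) \in P$,}\\
    &2p_{i},\ 2p_{i},\ p_{i}+q_{j},\ p_{i}+q_{j} && \text{if $(i,j) \notin P$.}
  \end{aligned}
\end{equation}

\begin{lemma}\label{lem numbers}
If the instance has a solution, then $D(P)=T$ for some $P$. Conversely, suppose
that for some $P$ there is an injection of multisets $f: D(P) \to T$ with
$f(a) \leq a$ for all $a$. Then the instance has a solution.
\end{lemma}

\begin{proof}
For the first statement, take $P$ to be the graph of a solution $\pi$.

The numbers of early, middle and late elements are $2r^{2}+r$, $2r^{2}-2r$ and
$2r$ for $T$. For $D(P)$ they are $2r^{2}+\vert P \vert$,
$2r^{2}-2\vert P \vert$ and $2\vert P \vert$. By (\ref{eq ranges}), the
injection $f$ takes early elements to early elements, so that
$\vert P \vert \leq r$. It takes early and middle elements to early and middle
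elements, so that $4r^{2}-\vert P \vert \leq 4r^{2}-r$. Hence
$\vert P \vert = r$, and $f$ restricts to a bijection on each of the three
classes.

Comparing sums within each class gives
\begin{equation*}
  \sum_{(i,j) \in P} p_{i} \geq \sum_{i} p_{i}, \qquad
  \sum_{(i,j) \in P} (p_{i}+q_{j}) \leq \sum_{l} g_{l}, \qquad
  \sum_{(i,j) \in P} q_{j} \geq \sum_{j} q_{j}.
\end{equation*}
All three are equalities, because $\sum g_{l} = \sum p_{i} + \sum q_{j}$. Thus
$f(a)=a$ for all $a$, and $D(P)=T$. As $(i,j)$ runs through $P$, the numbers
$p_{i}$, $q_{j}$ and $p_{i}+q_{j}$ therefore run through the multisets
$\{p_{1}, \dots ,p_{r}\}$, $\{q_{1}, \dots ,q_{r}\}$ and
$\{g_{1}, \dots ,g_{r}\}$, respectively. After reindexing equal values, $P$
gives a solution.
\end{proof}

Suppose that $k \geq 3$. List $T$ as $v_{1} \leq \dots \leq v_{R}$, and put
$\tau_{h} = v_{h}-1+h/R$. Then $2N<\tau_{1}< \dots <\tau_{R}<4N$. For an
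integer $a$, we have $\tau_{h} \leq a$ if and only if $v_{h} \leq a$.

Define a layer system with the following members. Points with different names
are distinct, and the sets $E_{ij}$, $W_{ij}$ and $Z$ consist of further
points and are pairwise disjoint.
\begin{itemize}
\item[1)] For each pair $(i,j)$, take points $x_{ij}$ and $x'_{ij}$, a set
  $E_{ij}$ of $k+1$ points, and a set $W_{ij}$ of $k-3$ points. The sets
  \begin{equation*}
    \{x_{ij}\}, \quad \{x_{ij},x'_{ij}\}, \quad E_{ij}, \quad
    \{x_{ij},x'_{ij}\} \cup E_{ij} \cup W_{ij}
  \end{equation*}
  are members, with parameters $p_{i}$, $q_{j}$, $q_{j}$ and $2N$.
\item[2)] For each $h$, take $k-2$ {\it blocks} of index $h$. A block consists
  of a set $Z$ of $k$ points and one more point $z^{\ast}$. The sets $Z$ and
  $Z \cup \{z^{\ast}\}$ are members, with parameters $\tau_{h}/2$ and $2N$.
\item[3)] Take points $y_{1}, \dots ,y_{R}$. Let $A_{h}$ consist of all points
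  from 1), all blocks of index at most $h$, and the points
  $y_{1}, \dots ,y_{h}$. Then $A_{h}$ is a member with parameter $\tau_{h}$,
  and $X=A_{R}$.
\end{itemize}
The points $x_{ij}$ have deficiency $k$, the points $x'_{ij}$ have deficiency
$k-1$, and the points of the sets $Z$ have deficiency $1$. All other points
have deficiency $0$.

\begin{lemma}\label{lem reduction}
This layer system has a support if and only if the instance has a solution.
\end{lemma}

\begin{proof}
Suppose that there is a support. In a block of index $h$, an arrow from $Z$
must end at $z^{\ast}$ or at $y_{h}$, by S1). At most $k-1$ of the $k$ arrows
end at $z^{\ast}$, so at least one ends at $y_{h}$. The shadow $S(y_{h})$ thus
contains at least $k-2$ points of blocks. It follows that it contains at most
one of all the points $x_{ij}$ and $x'_{ij}$.

Let $P$ be the set of pairs for which there is no arrow $x_{ij} \to x'_{ij}$.
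Apart from that arrow, the arrows from $x_{ij}$ and $x'_{ij}$ can only end in
$W_{ij}$ or at the points $y_{h}$. Hence $x_{ij}$ sends at least three arrows
to points $y_{h}$ if $(i,j) \in P$, and at least two otherwise. All of these
have $v_{h} \leq 2p_{i}$. Similarly, $x'_{ij}$ sends at least two arrows to
points $y_{h}$, with $v_{h} \leq 2q_{j}$. If $(i,j) \notin P$, then these
satisfy $v_{h} \leq p_{i}+q_{j}$, since otherwise both $x_{ij}$ and $x'_{ij}$
would belong to $S(y_{h})$.

No two of these arrows have the same head. By (\ref{eq deadlines}), they
determine an injection $f: D(P) \to T$ with $f(a) \leq a$, and Lemma
\ref{lem numbers} gives a solution.

Suppose conversely that there is a solution. Choose $P$ with $D(P)=T$, and fix
an identification of the two multisets. Draw arrows from $x_{ij}$ and $x'_{ij}$
to all points of $W_{ij}$, and draw $x_{ij} \to x'_{ij}$ if $(i,j) \notin P$.
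If $v_{h}$ is contributed by the pair $(i,j)$, draw $x_{ij} \to y_{h}$ when
$v_{h}$ is early, and $x'_{ij} \to y_{h}$ otherwise. In each block of index
$h$, draw arrows from $k-1$ points of $Z$ to $z^{\ast}$, and from the remaining
point to $y_{h}$.

Condition S2) holds by construction. Condition S1) follows from
(\ref{eq ranges}) and the inequalities $q_{j}<2N<\tau_{h} \leq v_{h}$. The
shadows of $x'_{ij}$ and of the points of $W_{ij}$ lie in $\{x_{ij},x'_{ij}\}$,
and $2 \leq k-1$. Each $z^{\ast}$ and each $y_{h}$ receives exactly $k-1$
arrows. The only longer directed paths into these points have the form
$x_{ij} \to x'_{ij} \to y_{h}$ with $(i,j) \notin P$. They add nothing to the
shadow, because $p_{i}+q_{j} = v_{h} \geq \tau_{h}$. This proves S3).
\end{proof}

\begin{theorem}\label{th complexity}
Consider the problem of deciding whether a layer system with rational
parameters is realized at density $k$ by some metric.
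\begin{itemize}
\item[1)] The problem can be solved in polynomial time if $k \leq 2$, and also
  for all $k$ on systems with $\max t \leq 2\min t$.
\item[2)] For every fixed $k \geq 3$ and $\epsilon>0$, the problem is
  NP-complete, even on systems with $\max t \leq (2+\epsilon)\min t$.
\end{itemize}
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{lem small}, and from Theorem
\ref{th Hall} together with the network of Lemma \ref{lem flow}.

The system of Lemma \ref{lem reduction} has $O(k^{2}r^{2})$ points, and is
constructed in polynomial time. By Theorem \ref{th realization}, it is
realizable if and only if the instance has a solution. Its parameters lie
between $N$ and $2N+6K$, so it is enough to choose $N$ larger than both $3K$
and $6K/\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adamyk}
K.L.M. Adamyk.
Stability for layer points.
Preprint, arXiv:2109.01701, 2021.

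\bibitem{Beer}
A. Beer, A. Draganov, E. Hohma, P. Jahn, C.M.M. Frey and I. Assent.
Connecting the dots: density-connectivity distance unifies DBSCAN, $k$-center
and spectral clustering.
In {\it Proceedings of KDD 2023}.

\bibitem{Boldi}
P. Boldi, F. Furia, C. Prezioso and I. Stewart.
Recognizing distance-count matrices is difficult.
Preprint, arXiv:2508.18857, 2025.

\bibitem{CMS}
R.J.G.B. Campello, D. Moulavi and J. Sander.
Density-based clustering based on hierarchical density estimates.
In {\it Proceedings of PAKDD 2013}, pages 160--172.

\bibitem{CM}
G. Carlsson and F. M\'emoli.
Characterization, stability and convergence of hierarchical clustering methods.
{\it J. Mach. Learn. Res.}, 11:1425--1470, 2010.

\bibitem{Draganov}
A. Draganov, P. Weber, R. J{\o}rgensen, A. Beer, C. Plant and I. Assent.
Ultrametric cluster hierarchies: I want 'em all!
arXiv:2502.14018, 2025.

\bibitem{EdW}
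J. Elffers and M. de Weerdt.
Scheduling with two non-unit task lengths is NP-complete.
Preprint, 2014.

\bibitem{EM}
P.L. Erd\H{o}s and I. Mikl\'os.
Not all simple looking degree sequence problems are easy.
{\it J. Comb.}, 9(3):553--566, 2018.

\bibitem{Gale}
D. Gale.
A theorem on flows in networks.
{\it Pacific J. Math.}, 7:1073--1082, 1957.

\bibitem{GJ}
M.R. Garey and D.S. Johnson.
{\it Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.H. Freeman, 1979.

\bibitem{br-pts}
J.F. Jardine.
Branch points and stability.
Preprint, arXiv:2003.06285, 2020.

\bibitem{layers}
J.F. Jardine.
Layers and stability.
Preprint, arXiv:2303.07097, 2023.

\bibitem{Johnson}
S.C. Johnson.
Hierarchical clustering schemes.
{\it Psychometrika}, 32:241--254, 1967.

\bibitem{Ryser}
H.J. Ryser.
Combinatorial properties of matrices of zeros and ones.
{\it Canad. J. Math.}, 9:371--377, 1957.

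\bibitem{Schrijver}
A. Schrijver.
{\it Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{SCM}
Z. Smith, S. Chowdhury and F. M\'emoli.
Hierarchical representations of network data with optimal distortion bounds.
In {\it 50th Asilomar Conference on Signals, Systems and Computers}, 2016.

\end{thebibliography}

\end{document}
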